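# Online Algorithms with Arbitrary Costly Queries: A Characterization and Exact Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drygala, Nagarajan and Svensson asked how an online algorithm should use predictions that it must pay for. We study this question for algorithms that may pose arbitrary queries about the input, with unrestricted computation and the usual additive constant in the competitive ratio. Suppose that a truthful yes/no answer costs $c$. For every online minimization problem, we show that the optimal ratio, payments included, equals the optimal ratio of a randomized algorithm that has no predictions but is charged the risk-seeking cost $-c\log_2\mathbb E[2^{-\mathrm{cost}/c}]$. For problems with bounded switching costs and a finite classical ratio, this extends to finite menus of predictors with known memoryless noise, where only the lowest price per unit of channel capacity matters.

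We then compute the optimum at every price. For paging with cache size $k$ it is $c\sum_{i=1}^k\log_2\frac{i}{i-1+2^{-1/c}}$, which runs from $1$ to the harmonic number $H_k$. For weighted TCP acknowledgment it is the root of an explicit equation, and runs from $1$ to $e/(e-1)$. The same root is the optimal ratio of the full-discount Bahncard problem in the limit of long validity periods.

## 1 INTRODUCTION

A prediction that has to be bought helps only if it saves more than it costs. Drygala et al. (2023) brought this trade-off into competitive analysis. They asked when to consult a predictor, whether to consult it at all, and how often. They gave answers for one season of ski rental, and for the Bahncard problem with a predictor that reports total fares over intervals.

Each of these answers concerns one problem and one format of prediction. They leave open what the same money could achieve if it were spent on the best possible questions. Without that benchmark, we cannot tell whether a bound reflects the price of information or a poor choice of predictor. We therefore ask:

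*Given an online problem and a price list of predictors, what is the best competitive ratio when payments count towards the cost?*

We reduce this question to one about algorithms without predictions. We then solve the reduced question for paging and for repeated rent-or-buy problems. The classical constants $H_k$ and $e/(e-1)$ turn out to be the endpoints, at infinite price, of two explicit curves.

### 1.1 The Model and Three Problems

An input $\sigma$ is a finite request sequence, fixed in advance, with finite offline optimum $\mathrm{OPT}(\sigma)$. A *strategy* $A$ is a deterministic online algorithm without predictions, and $A(\sigma)\ge0$ is its cost. We do not restrict computation, and all maps are assumed measurable.

**Predictors:** A predictor has a price $c>0$ and a known channel $W(y\mid x)$ between finite alphabets, with capacity $C>0$ measured in nats. A *query* is any function $\psi$ from inputs to the channel's input alphabet. It costs $c$, and its answer is a fresh sample from $W(\cdot\mid\psi(\sigma))$. A *menu* is a finite set of predictors, and its *unit price* is
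$$\tau=\min_i c_i/C_i .$$
The basic example is the *exact bit*, a truthful answer to a yes/no question, for which $\tau=c/\ln2$.

An algorithm may query at any time, based on its coins and on the requests and answers seen so far. Its total cost $\mathrm{ALG}(\sigma)$ is its expected service cost plus its expected payments. For $\rho\ge1$, it is $\rho$-competitive if $\mathrm{ALG}\le\rho\,\mathrm{OPT}+\alpha$ on all inputs, for some constant $\alpha$. The optimal ratio is the infimum of such $\rho$ over all algorithms.

**Paging:** There are more than $k$ pages, and an initially full cache holds $k$ of them. A requested page must be brought into the cache, and each load costs $1$.

**Bahncard problem:** Each day a fare is revealed. A card costs $B$, is valid for $T$ days starting on the day of purchase, and multiplies fares by $\beta\in[0,1)$ (Fleischer, 2001). The case $\beta=0$ is a full discount.

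**Weighted TCP acknowledgment:** Each day packets with nonnegative real weights arrive. The algorithm then either pays $B$ to clear all pending packets, or pays their total weight for that day. This is a weighted, discrete-time form of the problem of Dooly et al. (2001).

### 1.2 Our Contributions

For a distribution $Q$ over strategies, define the *soft cost*
$$F_Q(\sigma)=-\tau\ln\mathbb E_{A\sim Q}\big[e^{-A(\sigma)/\tau}\big].$$
Let $\rho(\tau)$ be the infimum of all $\rho\ge 1$ such that $F_Q\le\rho\,\mathrm{OPT}+\alpha$ for some $Q$ and $\alpha$. Let $\rho(\infty)$ be the classical randomized ratio. Jensen's inequality gives $\rho(\tau)\le\rho(\infty)$.

**A characterization:** With exact bits, the optimal ratio of every online minimization problem is $\rho(\tau)$ (Theorem 2.1). For problems with bounded switching costs and $\rho(\infty)<\infty$, the same holds for every menu (Theorem 2.4). For these problems it suffices to ask at the start of each block of constant optimal cost, and only about that block. The resulting algorithm remains $(\rho(\infty)+\varepsilon)$-competitive when the answers are arbitrary.

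**The exact ratio of paging:** We prove in Theorem 3.1 that
$$\rho(\tau)=\tau\sum_{i=1}^k\ln\frac{i}{i-1+e^{-1/\tau}} .$$
For example, if an exact bit costs as much as a page fault, the optimal ratio is $\log_2\big(4^k/\binom{2k}{k}\big)\approx\frac12\log_2(\pi k)$.

**The exact ratio of repeated rent-or-buy:** Put $\lambda=B/\tau$, and let $R>1$ solve
$$\ln\frac{R}{R-1}=\lambda(R-1)+\frac{\lambda}{e^\lambda-1}.\tag{1}$$
Then $R$ is the optimal ratio of weighted TCP acknowledgment, and of the Bahncard problem with $\beta=0$ as $T\to\infty$ (Theorem 4.1). With exact bits at prices $B/100$, $B/10$ and $B$, it is about $1.045$, $1.24$ and $1.53$. For $\beta>0$ and large $T$, we determine the excess of the ratio over $1$ within a factor $1+\beta$. Its exact value remains open.

For a single ski season, the deterministic bound of Drygala et al. has an excess of order $\sqrt{c/B}$, and their predictor becomes useless above a threshold price. Long inputs behave differently, because one query can inform many decisions. The excess $R-1$ is asymptotic to $(c/B)\log_2(B/c)$ as $c\to0$, and $R<e/(e-1)$ at every finite price.

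Our lower bounds also hold when only some queries are allowed. Our upper bounds use the freedom to choose queries, and their additive constants depend on the menu.

### 1.3 Related work

**Limited predictions:** Besides Drygala et al. (2023), the number or size of predictions is restricted by Im et al. (2022), Antoniadis et al. (2023), and Sadek and Eliáš (2024). Bamas et al. (2020) and Zhao et al. (2024) treat the Bahncard problem with free predictions. All of these works fix the format of a prediction.

**Advice complexity:** Exact bits are advice bits (Emek et al., 2011) with a price attached. Böckenhauer et al. (2011) use advice to select a good random seed. The closest general result is due to Mikkelsen (2016), who shows that sublinear advice and randomization are equally powerful for compact repeatable problems. He also gives information-theoretic lower bounds for linear advice, including for paging. We determine the optimum in the regime where enough information is bought to beat randomization. To our knowledge, neither the worst-case characterization nor the two curves were known.

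**Information costs and risk:** With a Bayesian prior, a linear cost for information is known to lead to a soft minimum. This is central to rational inattention (Sims, 2003; Matějka and McKay, 2015; Steiner et al., 2017), and Theorem 2.1 is a counterpart that holds input by input. Its proof uses the Gibbs variational inequality and the idea of transmitting the index of a sample (Harsha et al., 2010). Capacity per unit cost is studied by Verdú (1990). Work on risk in competitive analysis concerns aversion to bad outcomes (Dinitz et al., 2024; Christianson et al., 2024; Basiak et al., 2026), whereas costly predictions lead to the opposite attitude. We credit the classical algorithms and adversaries that we adapt where they are used.

## 2 WHAT A COSTLY PREDICTION BUYS

The characterization holds on each input separately. It therefore also applies, up to its logarithmic term, to regret and to expected cost under prior information.

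**Theorem 2.1.** *Consider any online minimization problem.*

*(a) For every algorithm using a menu of unit price $\tau$, there is a $Q$ with $F_Q(\sigma)\le\mathrm{ALG}(\sigma)$ for all $\sigma$.*

*(b) With exact bits at price $c$, and $\tau=c/\ln 2$, every $Q$ yields an algorithm such that, for all $\sigma$,*
$$\mathrm{ALG}(\sigma)\le F_Q(\sigma)+O\big(c\log(2+F_Q(\sigma)/c)\big).$$

*Consequently, the optimal ratio with exact bits is $\rho(c/\ln2)$.*

We use two standard results on channels (Gallager, 1968, Chapters 4 and 5).

**Fact 2.2.** *Let $W$ be a finite channel of capacity $C>0$.*

*(i) There is an output distribution $q$ with $\mathrm{KL}(W(\cdot\mid x)\,\|\,q)\le C$ for every $x$.*

*(ii) For all $\varepsilon,\delta>0$ there is an $n_0$ with the following property. For every $N\ge1$, some code of length at most $(1+\varepsilon)(\ln N)/C+n_0$ transmits each of $N$ messages with error probability at most $\delta$.*

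The next lemma shows that a single cost threshold accounts for nearly all of the soft cost.

**Lemma 2.3.** *If $F=F_Q(\sigma)$ is finite, there is a $t\ge0$ such that $p=Q(A(\sigma)\le t)$ is positive and*
$$t+\tau\ln(1/p)\le F+\tau\ln(2+2F/\tau).$$

*Proof.* We have
$$e^{-F/\tau}=\int_0^\infty\tau^{-1}e^{-t/\tau}\,Q(A(\sigma)\le t)\,dt .$$
The range $t>F+\tau$ contributes at most $e^{-F/\tau-1}$, which is less than half of the total. Hence some $t\le F+\tau$ satisfies $e^{-t/\tau}Q(A(\sigma)\le t)\ge e^{-F/\tau}/(2+2F/\tau)$. Take logarithms. □

*Proof of Theorem 2.1.* (a) Let $q_i$ be the distribution from Fact 2.2(i) for predictor $i$. Run the algorithm with fake answers, reading the answers of predictor $i$ from a tape of independent samples from $q_i$. If the algorithm becomes undefined or queries forever, continue with arbitrary legal actions. Fixing the coins and tapes gives a strategy. Let $Q$ be its distribution, which does not depend on $\sigma$.

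Fix $\sigma$ with $\mathrm{ALG}(\sigma)<\infty$ and consider the real run. Let $S$ be its service cost and $P$ its payments. Suppose its $j$th query goes to predictor $i_j$, has true value $x_j$, and receives answer $y_j$. Put
$$\Lambda=\sum_j\ln\frac{W_{i_j}(y_j\mid x_j)}{q_{i_j}(y_j)} .$$
The terms are bounded and their expected number is finite. Given the past, the $j$th term has mean at most $C_{i_j}\le c_{i_j}/\tau$. Thus $\mathbb E\Lambda\le\mathbb E P/\tau$.

For fixed coins, each finite transcript of the real run is $e^{-\Lambda}$ times as likely in the fake run, and has the same service cost there. Summing over these transcripts and applying Jensen's inequality gives
$$\mathbb E_Q\big[e^{-A(\sigma)/\tau}\big]\ge\mathbb E\big[e^{-S/\tau-\Lambda}\big]\ge e^{-\mathrm{ALG}(\sigma)/\tau}.$$

(b) Draw $A_1,A_2,\dots$ independently from $Q$. For an input with finite soft cost, take $t$ and $p$ from Lemma 2.3, and let $J$ be the first index with $A_J(\sigma)\le t$. Set $J=1$ in all other cases. Given the samples, $J$ is a function of $\sigma$. The algorithm asks for the successive bits of its encoding and then runs $A_J$.

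We use the prefix-free code of Elias (1975), whose length is at most $\log_2J+2\log_2(1+\log_2J)+1$. Put $\ell=\log_2(1/p)$. Since $\mathbb EJ=1/p$, concavity gives
$$\mathrm{ALG}(\sigma)\le t+c\ell+2c\log_2(1+\ell)+c .$$
Now $c\ell=\tau\ln(1/p)$, so Lemma 2.3 bounds $t+c\ell$ and also gives $\ell=O(1+F_Q(\sigma)/c)$. This proves (b).

For every $\varepsilon>0$, the logarithmic term is at most $\varepsilon F_Q(\sigma)$ plus a constant. The last claim follows. □

### 2.1 Noisy and Untrusted Predictors

With noise, some decoding errors are unavoidable, so the algorithm must be able to recover from a mistake. We say that a problem has *bounded switching costs* if it has the following form.

- There is a set of states with an initial state $s_0$, and every finite request sequence is an input.
- Serving request $r$ while passing from $s$ to $s'$ costs $\ell(s,r,s')\in[0,\infty]$.
- There is a constant $D$ with $\ell(s,r,s')\le\ell(\tilde s,r,s')+D$ for all $s,\tilde s,r,s'$.

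Examples are paging, and metrical task systems and $k$-server on bounded metrics. The two rent-or-buy problems qualify with $D=B$. Their states are the remaining validity of the card and the pending weight. We allow the algorithm to understate the former or overstate the latter, which never helps it. One purchase then reaches any state.

We also allow an adversary, who sees the input and the run so far, to overwrite answers. Let $\eta$ be the number of answers overwritten.

**Theorem 2.4.** *Consider a problem with bounded switching costs and $\rho(\infty)<\infty$, and a menu of unit price $\tau$. Without overwriting, the optimal ratio is $\rho(\tau)$. Moreover, for every $\varepsilon>0$ there are an algorithm and a constant $K$ such that, against every such adversary,*
$$\mathrm{ALG}\le\min\big\{(\rho(\tau)+\varepsilon)\mathrm{OPT}+K\,\mathbb E\eta,\ \ (\rho(\infty)+\varepsilon)\mathrm{OPT}\big\}+K .$$

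The proof is in Appendix A.

It remains to compute $\rho(\tau)$ for specific problems. For the input seen so far, give each strategy the weight $e^{-\mathrm{cost}/\tau}$, and let $Z$ be the expected weight under $Q$. Then $F_Q=-\tau\ln Z$. The *tilted probability* of an event is the fraction of $Z$ that it contributes. It depends only on $Q$ and the requests, so both an online algorithm and an oblivious adversary can compute it.

## 3 PAGING AT EVERY PRICE

Throughout this section, let
$$z=e^{-1/\tau},\qquad g=\prod_{i=1}^k\frac{i-1+z}{i}.$$

**Theorem 3.1.** *For every menu of unit price $\tau$, the optimal ratio of paging is $\tau\ln(1/g)$.*

Paging has $\rho(\infty)=H_k$ (Fiat et al., 1991; McGeoch and Sleator, 1991). By Theorem 2.4 it therefore suffices to prove $\rho(\tau)=\tau\ln(1/g)$, which Lemmas 3.2 and 3.3 do.

### 3.1 The Lower Bound

We run the marking adversary of Fiat et al. (1991) against the tilted probabilities.

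**Lemma 3.2.** *For paging, $\rho(\tau)\ge\tau\ln(1/g)$.*

*Proof.* Fix $Q$ and $0<\delta<1/k$. As usual, we may assume that strategies load pages only on faults, since postponing loads never increases cost. Use the initial cache and one further page, so that each strategy always misses exactly one page. Let $\mu(p)$ be the current tilted probability that $p$ is missing. A request to $p$ multiplies $Z$ by $1-(1-z)\mu(p)$.

A phase starts with one marked page and has stages $i=k,\dots,1$, where $i$ is the number of unmarked pages. Stage $i$ has two steps.

1. While some marked page has $\mu(p)>\delta$, and $Z$ exceeds $z$ times its value at the start of the stage, request such a page.
2. Request the unmarked page with the largest $\mu(p)$, and mark it.

Step 1 ends because each request multiplies $Z$ by at most $1-(1-z)\delta$. When it ends, either $Z$ has been multiplied by at most $z$, or step 2 finds a page with $\mu(p)\ge(1-k\delta)/i$. In both cases the stage multiplies $Z$ by at most $1-(1-z)(1-k\delta)/i$. Let $g_\delta$ be the product of these $k$ factors.

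The page marked last becomes the only marked page of the next phase. Within its own phase it is requested only at the end, so an offline algorithm can leave it out of the cache until then. After $N$ phases, $\mathrm{OPT}\le N+1$, whereas $F_Q\ge N\tau\ln(1/g_\delta)$. Let $N\to\infty$ and then $\delta\to0$. □

### 3.2 A Tight Algorithm

We use a form of the Partition algorithm of McGeoch and Sleator (1991). A description of Partition through shrinking lists also appears in Yan and Gan (2027). The classical analysis bounds the expected number of faults. We need a bound on its generating function, and obtain it by conditioning on the lists one at a time.

**Lemma 3.3.** *There is a $Q$ with $\mathbb E_Q[z^{A(\sigma)}]\ge g^{\mathrm{OPT}(\sigma)}$ for all $\sigma$. Hence $\rho(\tau)\le\tau\ln(1/g)$.*

*Proof.* The algorithm creates *holes*, numbered $1,2,\dots$. At any time, holes $1,\dots,b$ are closed and holes $b+1,\dots,n$ are open. Between requests it maintains page sets satisfying
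$$V_{b+1}\subseteq\dots\subseteq V_n\subseteq V,\qquad |V|=k+n-b,\qquad |V_j|>j-b .$$
Each open hole $j$ sits on a page $h_j$ of its *list*
$$L_j=V_j\setminus\{h_{b+1},\dots,h_{j-1}\}.$$
The cache is $V\setminus\{h_{b+1},\dots,h_n\}$. Initially $b=n=0$ and $V$ is the initial cache. A request $p$ is handled as follows.

1. If $p\in V$, delete $p$ from every $V_j$. Otherwise increase $n$, set $V_n=V$, and then add $p$ to $V$. In the latter case $L_n$ is the old cache, and we draw a fresh uniformly random order $\pi_n$ of its $k$ pages.
2. For $j=b+1,\dots,n$ in turn, let $h_j$ be the first page of $L_j$ under $\pi_j$.
3. If some open $j$ has $|V_j|=j-b$, take the largest such $j$. Then $V_j=\{h_{b+1},\dots,h_j\}$. Remove these pages from $V$ and from all later sets, and put $b=j$.

Step 1 leaves $|V_j|\ge j-b$, so the lists in step 2 are nonempty. Step 3 restores the strict inequalities, and changes neither the cache nor the remaining lists. The sets $V$ and $V_j$, and the numbers $b$ and $n$, depend only on the requests.

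*Lists only shrink.* A request outside $V$ changes no existing list. For $p\in V$, we show by induction on $j$ that every page other than $p$ that was occupied by holes $b+1,\dots,j$ is still occupied by them after step 2. The claim for $j-1$ implies that the new $L_j$ is contained in the old one. So the old $h_j$ is kept unless it equals $p$ or has been taken by an earlier hole. This gives the claim for $j$.

It follows that only the requested page ever enters the cache, and that every fault creates or moves a hole. A hole never returns to a page that it has left. Thus, if $X_j$ is the number of pages that hole $j$ ever occupies, the cost is at most $\sum_{j\le n}X_j$.

*There are at most $\mathrm{OPT}$ holes.* The updates preserve two properties. First, $V\setminus V_j$ is the set of pages requested since hole $j$ was created, including the creating request. Second, $V$ is the corresponding set for hole $b$. When $b=0$, it is instead the initial cache together with all requested pages.

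We show by induction that every algorithm has made at least $n$ loads once it has served the request that creates hole $n$. After step 1 of that request, $|V|=k+n-b$. At least $n-b$ of these pages were outside that algorithm's cache just after it served the request creating hole $b$ (or at the start, if $b=0$). All of them have been requested since. Together with the $b$ earlier loads, this gives $n$ loads.

*The cost of one hole.* Condition on $\pi_1,\dots,\pi_{j-1}$. This fixes the entire evolution of $L_j$, while $\pi_j$ remains uniform. Number the $k$ pages of the initial list in reverse order of departure, starting with those that never leave. Whenever page $i$ is in the list, so are pages $1,\dots,i-1$. Hence hole $j$ can occupy page $i$ only if $i$ precedes all of these in $\pi_j$.

For a uniform order, these $k$ record events are independent, and the $i$th has probability $1/i$. Therefore
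$$\mathbb E\big[z^{X_j}\mid\pi_1,\dots,\pi_{j-1}\big]\ge\prod_{i=1}^k\Big(1-\frac1i+\frac zi\Big)=g .$$
The conditioning determines $X_1,\dots,X_{j-1}$. Applying the inequality for $j=n,\dots,1$ gives $\mathbb E[z^{\sum_jX_j}]\ge g^n\ge g^{\mathrm{OPT}}$. □

## 4 RENTING AND BUYING AT EVERY PRICE

The left side of (1) decreases from $\infty$ to $0$ on $R>1$, while the right side is positive and increasing. So the root $R$ is unique. It tends to $e/(e-1)$ as $\lambda\to0$. It is always smaller than $e/(e-1)$, because at that point the left side is $1$ and the right side is at least $\lambda/(e-1)+1-\lambda/2>1$.

**Theorem 4.1.** *Consider any menu of unit price $\tau$, and let $R$ solve (1) with $\lambda=B/\tau$.*

*(a) The optimal ratio of weighted TCP acknowledgment is $R$.*

*(b) Let $\rho_{\beta,T}$ be the optimal ratio of the Bahncard problem. Then*
$$\rho_{\beta,T}\le1+(1-\beta)(R-1)\ \text{ for all }T,\qquad\liminf_{T\to\infty}\rho_{\beta,T}\ge1+\frac{1-\beta}{1+\beta}(R-1).$$
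*In particular, $\rho_{0,T}\to R$.*

The theorem also tells us how many predictions a near-optimal schedule needs. The following consequence is proved in Appendix B.

**Corollary 4.2.** *For the Bahncard problem with $\beta=0$ and any $T$, expected service cost $(1+\varepsilon)\mathrm{OPT}+O_\varepsilon(B)$ is achievable with*
$$(1+o(1))\log_2(1/\varepsilon)\cdot\mathrm{OPT}/B+O_\varepsilon(1)$$
*exact bits in expectation, where $o(1)$ refers to $\varepsilon\to0$. The leading constant is optimal when $T$ is large enough in terms of $\varepsilon$.*

Scale costs so that $B=1$. We treat both problems as cases of *window covering*. On day $t$, finitely many demands $(s,w)$ arrive, with $s\le t$ and $w\ge0$. The algorithm may then make a purchase at cost $1$. It pays $w$ for each of these demands whose window $[s,t]$ contains no purchase.

In TCP acknowledgment, a packet of weight $w$ that arrives on day $s$ creates the demand $(s,w)$ on every day $t\ge s$. In the Bahncard problem, a fare $f$ on day $t$ creates the demand $(t-T+1,(1-\beta)f)$ and an unavoidable cost $\beta f$. We write $F_Q^0$ and $\mathrm{OPT}^0$ for costs in the covering problem. If $M$ is the total weight of the demands, then for the Bahncard problem
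$$F_Q=F_Q^0+\kappa M,\qquad\mathrm{OPT}=\mathrm{OPT}^0+\kappa M,\qquad\kappa=\frac{\beta}{1-\beta}.\tag{2}$$

Both problems have $\rho(\infty)\le2$. To see this, purchase whenever the weight paid since the last purchase would otherwise reach $1$. Each stretch of days ending in a purchase costs at most $2$. It contains the windows of demands of total weight at least $1$, so the optimum pays at least $1$ in it. By Theorem 2.4, it therefore suffices to prove Theorem 4.1 for $\rho(\tau)$.

We use the notation
$$z=e^{-\lambda},\qquad a=\frac{\lambda}{e^\lambda-1},\qquad\gamma=a+\lambda R .$$
The definition of $a$ and equation (1) then read
$$a+\lambda=a/z,\qquad e^{-\gamma}=z(R-1)/R.\tag{3}$$

### 4.1 The Lower Bound

We construct a random season on which all sensible buying times have the same soft cost. Let $\xi$ be exponential with rate $a$. The season has length $x=\xi$ if $\xi\le1$, and $x=2$ otherwise. Put $m=\min\{x,1\}$. A strategy that buys after paying rent $u\in[0,\infty]$ has cost $f(u,x)=u+1$ if $u<x$, and $f(u,x)=x$ otherwise.

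**Lemma 4.3.** *For every $u$, we have $\mathbb E[e^{-\lambda f(u,x)}]\le z=\mathbb E[e^{-\lambda Rm}]$.*

*Proof.* For $u\le1$, the first identity in (3) gives
$$\mathbb E\big[e^{-\lambda f(u,x)}\big]=\int_0^uae^{-(a+\lambda)v}\,dv+ze^{-(a+\lambda)u}=z .$$
For $u>1$, we have $f(u,x)\ge f(1,x)$ for every possible $x$. Finally, by (3),
$$\mathbb E\big[e^{-\lambda Rm}\big]=\frac{a(1-e^{-\gamma})}{\gamma}+e^{-\gamma}=\frac{a+\lambda z(R-1)}{\gamma}=z .\qquad\square$$

*Proof of the lower bounds in Theorem 4.1.* Fix $0<\delta\le1/2$ and draw independent seasons $x_1,\dots,x_N$, with $m_i=\min\{x_i,1\}$. The input has $N$ rounds, and round $i$ contains $\lceil x_i/\delta_i\rceil$ *active* days.

- For the Bahncard problem, take $\delta_i=\delta$ and $T\ge\lceil2/\delta\rceil$. A round consists of $T$ days without travel, followed by the active days, each with a demand of weight $\delta$.
- For TCP acknowledgment, all days are active, and one packet of weight $\delta_i=\delta^{N+1-i}$ arrives on the first day of the round. The use of rapidly growing scales follows Seiden (2000).

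In both cases a strategy pays at least $\delta_i$ on every active day of round $i$ before its first purchase in that round. Given the earlier rounds, it lets some fixed number $j\in\{0,1,\dots,\infty\}$ of active days pass before that purchase. Its covering cost in the round is then at least $f(j\delta_i,x_i)$. Applying Lemma 4.3 round by round and averaging over $Q$, we obtain
$$\mathbb E_\sigma\big[e^{-\lambda F^0_Q(\sigma)}\big]\le z^N\quad\text{for every }Q.\tag{4}$$

An offline solution purchases on the first active day of each round with $x_i=2$. In every other round it pays at most $(x_i+\delta)(1+2\delta)\le x_i+4\delta$, where the factor $1+2\delta$ accounts for older packets. With $S=\sum_i(m_i+4\delta)$, we thus have $\mathrm{OPT}^0\le S$. For the Bahncard problem we also have $M\le\sum_i(x_i+\delta)\le2S$.

Suppose that $F_Q\le\rho\,\mathrm{OPT}+\alpha$. Then $F_Q^0\le\rho'S+\alpha$, where $\rho'=\rho$ for TCP acknowledgment. For the Bahncard problem, (2) gives
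$$\rho'=\rho+2\kappa(\rho-1)=1+\frac{1+\beta}{1-\beta}(\rho-1).$$
Together with (4), this yields
$$z^N\ge e^{-\lambda\alpha}\Big(\mathbb E\big[e^{-\lambda\rho'(m+4\delta)}\big]\Big)^N .$$
If $\rho'<R$, Lemma 4.3 shows that the expectation exceeds $z$ for some small $\delta$ depending only on $\rho'$ and $\lambda$. The inequality then fails for large $N$. For the Bahncard problem, this excludes $\rho$ for all $T\ge\lceil2/\delta\rceil$. □

### 4.2 A Tight Algorithm

The ratio $e/(e-1)$ was obtained by Karlin et al. (2001), and Buchbinder et al. (2007) gave a primal-dual proof for TCP acknowledgment. We keep the dual constraints of that approach, but track tilted probabilities in place of a fractional solution.

**Lemma 4.4.** *For window covering, there is a $Q$ with $F^0_Q\le R\cdot\mathrm{OPT}^0$ on all inputs.*

**The algorithm.** Process the demands one at a time. A run is *uncovered* for the current demand if it has no purchase in the window. An uncovered run that does not purchase now is charged $w$, even if it purchases later on the same day. This only overestimates its cost, and we compute $Z$ and the tilted probabilities from these charges.

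Let $x_p$ be the tilted probability of having purchased on day $p$ or later. For a demand $(s,w)$, write $x=x_s$. If $x=1$, do nothing and put $y=0$. Otherwise define $y^*$ and $y$ by
$$e^{-\lambda Ry^*}=x+z(1-x),\qquad y=\min\{w,y^*\}.$$
Note that $y\le1/R<1$. Choose $b\in[0,1-x]$ such that
$$x+zb+(1-x-b)e^{-\lambda y}=e^{-\lambda Ry}.\tag{5}$$
An uncovered run purchases with probability $b/(1-x)$, using a fresh coin.

The left side of (5) is strictly decreasing in $b$. It is at least the right side at $b=0$ and at most the right side at $b=1-x$. So $b$ exists and is unique. If $y<w$, then $y=y^*$ and $b=1-x$. In all cases, therefore, the step multiplies $Z$ by
$$x+zb+(1-x-b)e^{-\lambda w}=e^{-\lambda Ry}.\tag{6}$$

We measure progress with the function
$$\phi(x,y)=xe^{\gamma y}+\frac{a(R-1)}{\gamma}\big(e^{\gamma y}-1\big).$$
It is the solution of $\partial_y\phi=\gamma\phi+a(R-1)$ with $\phi(x,0)=x$. It is strictly increasing in both arguments for $x,y\geq 0$, and satisfies $\phi(\phi(x,y),y')=\phi(x,y+y')$. By (3),
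$$\phi(0,1)=\frac{aR/z-a(R-1)}{\gamma}=1 .$$

**Claim 4.5.** *If $x\in[0,1]$, $y\in[0,1)$ and $b$ satisfy (5), then $(x+zb)e^{\lambda Ry}\ge\phi(x,y)$.*

The calculation is in Appendix B.

*Proof of Lemma 4.4.* Let $Y_p$ be the sum of $y$ over the processed demands whose window contains day $p$. We maintain the invariant
$$x_p\ge\phi(0,Y_p)\quad\text{for every day }p.$$
It holds initially. Consider a demand $(s,w)$ on day $t$ with $x<1$. For $p>t$ we still have $Y_p=0$, so two cases remain.

**Case 1: $s\le p\le t$.** Here $x_p\le x$. The runs counted by $x_p$ are covered and keep their weight, and the new purchasers join them. By (6), the new value of $x_p$ is $(x_p+zb)e^{\lambda Ry}$. Claim 4.5 and $\gamma\ge\lambda R$ give
$$(x_p+zb)e^{\lambda Ry}\ge\phi(x,y)-(x-x_p)e^{\gamma y}=\phi(x_p,y)\ge\phi(0,Y_p+y).$$

**Case 2: $p<s$.** Here $Y_p$ does not change. Every run without a purchase on or after day $p$ is uncovered. The contribution of such runs to $Z$ is therefore multiplied by
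$$\theta=\Big(1-\frac b{1-x}\Big)e^{-\lambda w}\le1 .$$
Meanwhile $Z$ is multiplied by $x+zb+(1-x)\theta\ge\theta$. Hence $1-x_p$ does not increase.

This proves the invariant. Since $x_p\le1=\phi(0,1)$, it follows that $Y_p\le1$ for all $p$.

Now take an optimal solution. For each demand, it either pays $w\ge y$ or has a purchase in the window. A purchase on day $p$ costs $1\ge Y_p$. Summing over all demands gives $\sum y\le\mathrm{OPT}^0$. By (6),
$$F_Q^0\le-\lambda^{-1}\ln Z=R\sum y\le R\cdot\mathrm{OPT}^0.\qquad\square$$

*Proof of the upper bounds in Theorem 4.1.* Part (a) follows from Lemma 4.4. For part (b), $\mathrm{OPT}^0\le M$ and (2) imply $\mathrm{OPT}^0\le(1-\beta)\mathrm{OPT}$. Hence
$$F_Q\le\mathrm{OPT}+(R-1)\mathrm{OPT}^0\le\big(1+(1-\beta)(R-1)\big)\mathrm{OPT}.\qquad\square$$

## A Missing Proofs in Section 2

*Proof of Theorem 2.4.* The lower bound follows from Theorem 2.1(a). For the upper bound we restart on blocks of bounded optimal cost, a device also used by Komm et al. (2014) and Mikkelsen (2016).

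We may assume that $1/\varepsilon$ is an integer, and it suffices to prove the bound with $O(\varepsilon)$ in place of $\varepsilon$. In this proof, $O(\cdot)$ hides constants that depend only on $\rho(\infty)$. The notation $o(L)$ refers to $L\to\infty$ with everything else fixed, uniformly over inputs.

Put $\rho=\rho(\tau)+\varepsilon$ and $\bar\rho=\rho(\infty)+\varepsilon$, so that $\rho\le\bar\rho$. Fix $Q$, $\bar Q$ and $\alpha\ge0$ such that, on all inputs,
$$F_Q\le\rho\,\mathrm{OPT}+\alpha,\qquad\mathbb E_{A\sim\bar Q}[A]\le\bar\rho\,\mathrm{OPT}+\alpha .$$
Take $L$ large, and in particular so that $L\ge2D$ and $\varepsilon L\ge\alpha+D+1$.

**Blocks.** Cut the input into blocks, and regard each as a separate input starting from $s_0$. A block ends with the first request that brings its optimum to at least $L$. We call this request *closing* and the rest of the block its *body*. There are $n$ complete blocks and one final, possibly empty, body. Every body $\omega$ has $\mathrm{OPT}(\omega)<L$.

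Let $m(r)=\inf_{s,s'}\ell(s,r,s')$. Restarting a solution from $s_0$ at a block boundary adds at most $D$ to its cost. Therefore
$$\sum_{\text{bodies}}\mathrm{OPT}(\omega)+\sum_{\text{closing}}m(r)\le\mathrm{OPT}(\sigma)+nD,\qquad nL\le2\,\mathrm{OPT}(\sigma).\tag{7}$$

The algorithm recognizes a closing request on arrival, and serves it at cost at most $m(r)+D+1$. On a body it *follows* a strategy, meaning that it simulates the strategy on that body and moves to the same states. Starting to follow a strategy, even in the middle of a body, adds at most $D$ to the cost.

**Trusted blocks.** For each possible body $\omega$, take $t(\omega)$ and $p(\omega)$ from Lemma 2.3. Let $N(\omega)$ be the least power of two that is at least $1/(\varepsilon^2p(\omega))$. Then
$$t(\omega)+\tau\ln N(\omega)\le\rho\,\mathrm{OPT}(\omega)+o(L).\tag{8}$$
Thus $N(\omega)$ lies in a known set of powers of two, all satisfying $\tau\ln N\le\rho L+o(L)$. The size of this set grows linearly in $L$.

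At the start of a block, its body is a known function of $\sigma$. The algorithm can therefore ask for a message that depends on the body, by querying the symbols of its codeword. It uses a predictor attaining $\tau$, and the codes of Fact 2.2(ii) with error probability $\varepsilon^2$. In a *trusted* block it proceeds as follows.

1. Ask for $N(\omega)$, obtaining some $\hat N$ in the known set. This costs $o(L)$.
2. Draw $\hat N$ strategies independently from $Q$, and ask for the index of the cheapest one on $\omega$. This costs at most $(1+\varepsilon)\tau\ln\hat N+o(L)$.
3. Follow the strategy with the decoded index. If its next step would raise the spending in this block, including payments, above $3\rho L$, abandon it. In that case follow a fresh sample from $\bar Q$ for the rest of the body.

For large $L$, the payments are at most $3\rho L$ whatever the answers are. The block *fails* if the strategy is abandoned, or if the spending on the body, including payments, exceeds
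$$\rho\,\mathrm{OPT}(\omega)+2\rho\varepsilon L.\tag{9}$$
The algorithm knows whether this happened when the block closes.

Suppose that both messages are decoded correctly and that some sample costs at most $t(\omega)$. By (8), the spending is at most $(1+\varepsilon)\rho\,\mathrm{OPT}(\omega)+o(L)$. For large $L$ this is at most (9), which is at most $3\rho L$, so the block does not fail. The probability that none of $N(\omega)$ samples is this cheap is at most $e^{-1/\varepsilon^2}\le\varepsilon^2$. Hence the probability that a block fails and has no overwritten answer is at most $3\varepsilon^2$.

**Untrusted blocks.** The $1/\varepsilon$ blocks after a failure are *untrusted*. In each of them the algorithm asks nothing and follows a fresh sample from $\bar Q$. All other blocks are trusted. The number $f$ of failures satisfies
$$\mathbb Ef\le3\varepsilon^2(n+1)+\mathbb E\eta,\qquad f\le\varepsilon n+1.\tag{10}$$

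**Total cost.** A trusted body that does not fail costs at most (9). An untrusted body costs at most $\bar\rho\,\mathrm{OPT}(\omega)+\alpha+D=O(L)$ in expectation, and there are at most $f/\varepsilon$ such bodies. A failing body costs at most $3\rho L+D+\bar\rho L+\alpha=O(L)$ in expectation, because the sample from $\bar Q$ is drawn after the decision to use it. Adding the closing requests and using (7), we obtain both
$$\mathrm{ALG}\le\rho\,\mathrm{OPT}+O(\varepsilon L)(n+1)+O(L/\varepsilon)\,\mathbb Ef$$
and
$$\mathrm{ALG}\le\bar\rho\,\mathrm{OPT}+O(\varepsilon L)(n+1)+O(L)\,\mathbb Ef .$$
Insert the first bound of (10) into the first inequality, and the second bound into the second. Since $nL\le2\,\mathrm{OPT}$, the theorem follows with $K=O(L/\varepsilon)$. □

## B Missing Proofs in Section 4

*Proof of Claim 4.5.* Put $G(v)=\phi(x,v)e^{-\lambda Rv}$ and $U(v)=e^{-\lambda Rv}-G(v)$. Differentiating and using (3), we get
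$$G'=a(\phi+R-1)e^{-\lambda Rv}\ge0,\qquad U'+\lambda U=-(a+\lambda)(\phi+R-1)e^{-\lambda Rv}=-G'/z .$$
Hence $(e^{\lambda v}U)'=-e^{\lambda v}G'/z\le-G'/z$ for $v\ge0$. Let $b^*=(G(y)-x)/z$. Integrating from $0$ to $y$ gives $U(y)\le(1-x-b^*)e^{-\lambda y}$, and so
$$e^{-\lambda Ry}=G(y)+U(y)\le x+zb^*+(1-x-b^*)e^{-\lambda y}.$$
Since $y<1$, the last expression is strictly decreasing in $b^*$. Comparing with (5) shows that $b\ge b^*$. Thus $x+zb\ge G(y)$, which is the claim. □

*Proof of Corollary 4.2.* Let $B=1$, and let $d(c)=R-1$ for exact bits at price $c$, so that $\lambda=(\ln2)/c$. Substitute $R-1=\theta(\ln\lambda)/\lambda$ into (1), with $\theta>0$ fixed and $\lambda\to\infty$. The left side is $(1+o(1))\ln\lambda$ and the right side is $\theta\ln\lambda+o(1)$. By the monotonicity of the two sides, $d(c)\sim(\ln\lambda)/\lambda\sim c\log_2(1/c)$ as $c\to0$.

For the upper bound, take $c=\varepsilon/(2\log_2(1/\varepsilon))$. Then $d(c)+c\le\varepsilon$ for small $\varepsilon$. By Lemma 4.4 and Theorem 2.1(b), some algorithm has total cost at most $(1+d(c)+c)\mathrm{OPT}+O_\varepsilon(1)$. Its service cost is at least $\mathrm{OPT}$, so it buys at most $(d(c)/c+1)\mathrm{OPT}+O_\varepsilon(1)$ bits in expectation. Here $d(c)/c\sim\log_2(1/\varepsilon)$.

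For the lower bound, suppose that an algorithm achieves the stated service cost with $q\cdot\mathrm{OPT}+O_\varepsilon(1)$ bits in expectation. At price $c=\varepsilon$, it is $(1+\varepsilon+\varepsilon q)$-competitive. For large $T$, Theorem 4.1(b) shows that this ratio is at least $1+d(\varepsilon)-\varepsilon$. Therefore $q\ge d(\varepsilon)/\varepsilon-2=(1-o(1))\log_2(1/\varepsilon)$. □
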